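# A covering proof that most sequences are predictable

Claude

*Autonomous unpublished manuscript*

## Abstract

A data sequence is predictable if some strategy with a short description suffers on it a loss close to its predictive complexity. V'yugin's theorem says that non-predictable sequences have small *a priori* semimeasure. We derive it from one elementary fact: a strategy that nearly minimizes expected loss exceeds predictive complexity by at most 1 with probability bounded away from zero. Repeated use of this fact covers almost all of the semimeasure by a few strategies. The same argument serves every loss function in the theorem, and gives for all of them the bound previously stated only for log-loss.

## 1 Introduction

Simple prediction algorithms often seem to be nearly the best possible on real data. V'yugin [12] proposed an explanation: a probabilistic computer is unlikely to produce a sequence on which every simple strategy falls short of predictive complexity. His theorem extends an earlier result on non-stochastic objects [11] to perfectly mixable loss functions.

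The usual proofs approximate a universal object, using the leading bits of a semicomputable sum to decide when to stop. Vereshchagin and Shen [6, Proposition 5] give a short proof of this kind for probability models, with an $O(\log n)$ term in the exponent. For general losses, the proof in [12] needs truncations of the universal mixture that are themselves superloss processes, and an effective aggregating algorithm to turn them into strategies. It also needs a linear bound on predictive complexity and an exponential weighting that depends on the length. Log-loss is treated separately.

We replace all of this by greedy covering. We collect some sequences that are not yet predicted well, and choose a strategy with nearly minimal average loss on them. That strategy permanently covers a fixed fraction of their mass, so few strategies are needed. The resulting bound is also sharper: it removes the extra term $\log n$ that [12] leaves as an open problem.

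Two of the ideas are borrowed. That a strategy optimal on average is seldom beaten by much goes back to Bell and Cover [2]. For mixable losses it is the *stochastic mixability* of van Erven, Grünwald, Reid and Williamson [3], and Lemma 1 is a sequential variant of it. Acting whenever mass $2^{-k}$ has accumulated is a standard device; see, for example, Andreev [1, proof of Theorem 1(i)].

Sections 2 and 3 give the definitions. Section 4 states the results and compares them with [12]. The proofs are in Section 5, with two routine verifications in the Appendix.

## 2 Predictive complexity

We write $l(x)$ for the length of a finite binary sequence $x$, $\Box$ for the empty sequence, and $\log$ for the binary logarithm. A forecast $p\in[0,1]$ followed by an outcome $j\in\{0,1\}$ costs $\lambda(j,p)\in[0,\infty]$. Nonnegative losses and a compact set of forecasts are the usual conventions [8], left implicit in [12]. The hypotheses on $\lambda$ are those of V'yugin's theorem:

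- (i) $\lambda$ is computable, in the sense that $e^{-\lambda(0,p)}$ and $e^{-\lambda(1,p)}$ are computable real functions of $p$;
- (ii) $\lambda(0,0)=\lambda(1,1)=0$;
- (iii) $\lambda$ is *perfectly mixable*: there is $\eta>0$ such that for all $p',p'',\theta\in[0,1]$ some forecast $p$ satisfies
$$e^{-\eta\lambda(j,p)}\ge\theta e^{-\eta\lambda(j,p')}+(1-\theta)e^{-\eta\lambda(j,p'')},\qquad j=0,1.$$

Log-loss and square-loss are examples.

A *strategy* is any function $S$ from finite sequences to forecasts. Its total loss is
$$\mathrm{Loss}_S(x_1\ldots x_n)=\sum_{i=1}^n\lambda\bigl(x_i,S(x_1\ldots x_{i-1})\bigr).$$
Put $b=(\ln2)/\eta$. For any two strategies $S$ and $T$ there is a strategy $R$ such that, for all $x$,
$$\mathrm{Loss}_R(x)\le\mathrm{Loss}_S(x)+b,\qquad
\mathrm{Loss}_R(x)\le\frac{\mathrm{Loss}_S(x)+\mathrm{Loss}_T(x)}2.\tag{1}$$
This is Vovk's mixture of two experts [7]; see Section A.1. We shall never need to compute $R$.

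The *predictive complexity* $KG$ (see [10]) is the least function, up to an additive constant, with the following properties:

- $KG(\Box)\ge0$, and for each $x$ there is a forecast $U(x)$ such that $KG(xj)\ge KG(x)+\lambda(j,U(x))$ for $j=0,1$;
- $KG$ is semicomputable from above.

We use only these properties, and not minimality. By the first, $KG$ does not decrease when a sequence is extended, and the possibly non-computable strategy $U$ satisfies
$$\mathrm{Loss}_U(x)\le KG(x)\quad\text{for all }x.\tag{2}$$

For a computable strategy $S$, let $K(S)$ be the least prefix complexity of a program for it. The strategies we construct are *tables*: they take rational values and vanish outside a finite set. A table is a finite object, from which a program is obtained effectively.

## 3 A priori semimeasure

Let $M$ be Levin's *a priori* semimeasure. Up to a constant factor, it is the largest nonnegative function that is semicomputable from below and satisfies $M(\Box)\le1$ and $M(x)\ge M(x0)+M(x1)$. For a set $V$ of sequences of equal length, put $M(V)=\sum_{x\in V}M(x)$. Then $M(V)\le1$.

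We use two classical facts.

- *Levin's representation* [14]. There is a machine $F$ that reads an infinite binary sequence $\omega$ and prints, bit by bit, a finite or infinite sequence $F(\omega)$, such that for all non-empty $x$
$$M(x)=\mu\{\omega: F(\omega)\text{ begins with }x\}.\tag{3}$$
Here $\mu$ is the uniform distribution. The output after $t$ steps is denoted by $F_t(\omega)$. It depends only on the first $t$ bits of $\omega$.

- *The coding theorem* [5, Section 4.3]. If a nonnegative function $w$ on finite objects is semicomputable from below and has a finite sum, then $K(s)\le-\log w(s)+c$ for some constant $c$ and all $s$.

## 4 Non-predictable sequences are rare

A sequence $x$ is $(\alpha,\gamma)$*-predictable* if $\mathrm{Loss}_S(x)\le KG(x)+\gamma$ for some strategy $S$ with $K(S)\le\alpha$. The sequences of length $n$ without this property form the set $D^n_{\alpha,\gamma}$. We take $n\ge2$, so that $\log\log n$ is defined.

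**Theorem 1** *For any loss function satisfying (i)–(iii) there is a constant $c$ such that, for all $n\ge2$, $\alpha\ge0$ and $\gamma\ge1$,*
$$M(D^n_{\alpha,\gamma})\le2^{-\alpha+\log n+2\log\log n+c}.\tag{4}$$

Since $\log n-\log\gamma\ge0$ for $\gamma\le n$, both parts of V'yugin's theorem follow at once.

**Corollary 1** ([12, Theorem 2]) *For $1\le\gamma\le n$,*
$$M(D^n_{\alpha,\gamma})\le2^{-\alpha+2\log n+2\log\log n-\log\gamma+c},$$
*and for log-loss the bound (4) holds.*

One point matters when the proofs are compared. In [12] a strategy $Q$ is computed from $n$ and a string of about $\alpha$ bits, and inequality (12) there concludes that $K(Q|n)\le\alpha+c$. This step is valid for plain complexity, or if the decoder knows $\alpha$. For prefix complexity it gives only $\alpha+K(\alpha|n)+c$. Such a term cannot be dropped routinely: Vovk [9, Theorem 8], using a result of Gács [4], shows that its analogue is necessary in a setting without lengths.

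The direct counterpart of the earlier argument is therefore the following statement.

**Proposition 1** *The bound (4) holds if strategies are measured by plain Kolmogorov complexity instead of prefix complexity.*

After Lemma 1, its proof is a count of a few lines, which we give first. The proof of Theorem 1 uses the same covering with one more count, and obtains the statement for prefix complexity without the extra term. It does not depend on Proposition 1.

## 5 Proofs

### 5.1 One strategy covers a fixed fraction

Say that $S$ *fits* $x$ if $\mathrm{Loss}_S(z)\le KG(z)+1$ for every prefix $z$ of $x$, including $x$ itself. Since $KG$ is semicomputable from above, we can enumerate the pairs $(S,x)$ in which the table $S$ does not fit $x$. Put $q=1/(4b+2)$.

**Lemma 1** *From a rational probability distribution $P$ on a finite set of sequences one can compute a table $S$ such that $P\{x:S\text{ fits }x\}\ge q$.*

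*Proof.* Compute a table $S$ whose expected loss under $P$ is finite and within $1/4$ of the minimum over all strategies. This is done one forecast at a time (Section A.2).

Let $T$ follow $U$ until the observed prefix $z$ first satisfies $\mathrm{Loss}_S(z)>KG(z)+1$, and follow $S$ from then on. By (2), $\mathrm{Loss}_T(x)\le\mathrm{Loss}_S(x)-1$ whenever $S$ does not fit $x$.

Let $R$ be the mixture of $S$ and $T$ given by (1). Compared with $S$, it saves at least $1/2$ where $S$ does not fit, and loses at most $b$ more elsewhere. If $\rho$ is the probability that $S$ fits, then
$$-\frac14\le\mathbf E_P\,(\mathrm{Loss}_R-\mathrm{Loss}_S)\le b\rho-\frac{1-\rho}2.$$
Hence $\rho\ge q$. $\square$

### 5.2 Proof of Proposition 1

Given $n$ and an integer $k\ge0$, we build a list of tables, initially empty. Let $V$ be the set of sequences of length $n$ that no listed table fits. Enumerate elements $x$ of $V$, with rational lower bounds for $M(x)$, until these bounds add up to more than $2^{-k}$. Normalize them, apply Lemma 1, append the resulting table, and start again.

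Each round decreases $M(V)$ by at least $q2^{-k}$. So there are at most $2^k/q$ rounds, and for the final list $M(V)\le2^{-k}$.

Describe a listed table by a self-delimiting code of $n$, followed by its number written with exactly $k+c'$ bits for a fixed $c'$. The length of this description reveals $k$. So the table has plain complexity at most $k+\log n+2\log\log n+c''$. Take the largest $k\ge0$ for which this is at most $\alpha$. If there is none, (4) is trivial for $c\ge c''$. $\square$

### 5.3 Proof of Theorem 1

To avoid paying for a description of $k$, we run the covering for all pairs $(n,k)$ with one common list. The saving comes from reuse: a table that fits a sequence also fits its prefixes and, after a cheap correction, its short extensions.

*The list.* Let $S[m,y]$ be the table that forecasts the bits of $y$ at steps $m+1,\ldots,m+l(y)$ and agrees with $S$ at all other steps. By (ii) and the monotonicity of $KG$,
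$$\text{if }S\text{ fits }x,\text{ then }S[l(x),y]\text{ fits }xy.\tag{5}$$

To *enter $S$ with parameters* $(n,k)$ means to list, for all $m\ge n$ and all $y$, the table $S[m,y]$ at the *price*
$$k+2\log(m-n+1)+2\,l(y).$$
In particular, $S$ itself is listed at price $k$. Finitely many of these entries have price at most a given integer, and they can be found effectively. Give each entry the *weight* $2^{-\text{price}}$. These weights add up to
$$2^{-k}\sum_{i\ge1}i^{-2}\sum_y4^{-l(y)}<4\cdot2^{-k}.$$

*The covering.* First enter the zero table with parameters $(0,0)$. By (5), every $x$ is now fitted at price $2\,l(x)$.

Put $h(n)=n\lceil\log n\rceil^2$. Fix a computable sequence $(n_t,k_t)$ in which every pair of integers $n\ge2$, $k\ge0$ occurs infinitely often. At stage $t$, let $A_t$ be the set of $\omega$ such that

- $l(F_t(\omega))\ge n_t$;
- $t$ steps of enumeration show that none of the tables listed so far at price at most $k_t$ fits the first $n_t$ bits of $F_t(\omega)$.

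The rational number $\mu(A_t)$ can be computed exactly. Call the stage *active* if $\mu(A_t)>2^{-k_t}h(n_t)$. In that case apply Lemma 1 to the distribution of $F_t(\omega)$ conditional on $A_t$, and enter the resulting table $S_t$ with parameters $(n_t,k_t)$.

An active stage $t$ *serves* $\omega$ if $\omega\in A_t$ and $S_t$ fits $F_t(\omega)$. By Lemma 1,
$$\mu\{\omega:t\text{ serves }\omega\}\ge q\,2^{-k_t}h(n_t).\tag{6}$$

**Lemma 2** *For every $\omega$ and every integer $r\ge1$, at most $(4\log r+14)2^r$ stages with $n_t\le2^r$ serve $\omega$.*

*Proof.* For such a stage put $d_t=\min\{l(F_t(\omega)),2^r\}$. Then $d_t\ge n_t$, and $d_t$ is non-decreasing in $t$. Call the stage *short* if $d_t-n_t<r$, and *long* otherwise. We claim that any two stages $s<t$ of the same kind satisfy
$$k_t-k_s+1\le(2\log r+5)(d_t-d_s).\tag{7}$$

This is clear if $k_t<k_s$, so suppose that $k_t\ge k_s$. The table $S_s$ has price $k_s$ and fits the first $d_s$ output bits. Since $\omega\in A_t$, we must have $d_s<n_t\le d_t$. Let $y$ consist of output bits $d_s+1,\ldots,n_t$. By (5), the listed table $S_s[d_s,y]$ fits the first $n_t$ output bits, so its price exceeds $k_t$. Therefore
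$$k_t-k_s<2\log(d_s-n_s+1)+2(d_t-d_s).$$
If both stages are short, the logarithm is at most $\log r$. If both are long, it is at most $r\le d_t-n_t<d_t-d_s$. As $d_t-d_s\ge1$, (7) follows in both cases.

Now take any $\nu$ stages of one kind and add (7) over consecutive pairs. The last $k_t$ is nonnegative. The first is less than $2n_t\le2^{r+1}$, because of the initial entries. Hence $\nu\le(2\log r+5)2^r+2^{r+1}$. Adding the two kinds proves the lemma. $\square$

*The complexity of the listed tables.* Group the stages by $r=\lceil\log n_t\rceil$, so that $h(n_t)>2^{r-1}r^2$. By (6) and Lemma 2,
$$q\sum_{t\text{ active}}2^{-k_t}\le\int\sum_{t\text{ serves }\omega}\frac1{h(n_t)}\,d\mu(\omega)\le\sum_{r\ge1}\frac{8\log r+28}{r^2}<\infty.$$
Thus the whole list has finite weight. The total weight of the entries of a given table is semicomputable from below. By the coding theorem, there is a constant $c_0$ such that $K(S)\le\text{price}+c_0$ for every entry $S$.

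*The mass left uncovered.* Fix $(n,k)$. Let $V$ be the set of sequences of length $n$ that are fitted by no table ever listed at price at most $k$. The list has finite weight, so there are finitely many such entries.

Consequently, for all large $t$ with $(n_t,k_t)=(n,k)$, stage $t$ is not active, and $A_t$ is exactly the set of $\omega$ for which $F_t(\omega)$ begins with an element of $V$. Letting $t$ tend to infinity along these stages and using (3), we obtain
$$M(V)\le2^{-k}h(n)\le2^{-k+2}\,n(\log n)^2.$$

If $\alpha\ge c_0$, take $k=\lfloor\alpha-c_0\rfloor$. Then $D^n_{\alpha,\gamma}\subseteq V$ for every $\gamma\ge1$, which gives (4) with $c=c_0+3$. If $\alpha<c_0$, the right side of (4) exceeds 1. $\square$

## A Appendix

### A.1 Mixing two strategies

Put $W(x)=\frac12\bigl(e^{-\eta\,\mathrm{Loss}_S(x)}+e^{-\eta\,\mathrm{Loss}_T(x)}\bigr)$. If $W(x)>0$, then
$$\frac{W(xj)}{W(x)}=\theta e^{-\eta\lambda(j,S(x))}+(1-\theta)e^{-\eta\lambda(j,T(x))},\qquad\theta=\frac{e^{-\eta\,\mathrm{Loss}_S(x)}}{2W(x)}.$$
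Let $R(x)$ be the forecast supplied by (iii). If $W(x)=0$, choose $R(x)$ arbitrarily. Induction gives $e^{-\eta\,\mathrm{Loss}_R(x)}\ge W(x)$. Dropping the second term of $W$ gives the first inequality of (1). The inequality between arithmetic and geometric means gives the second.

### A.2 Minimizing expected loss

Let $a_v$ be the $P$-probability that a sequence begins with $v$. With the convention $0\cdot\infty=0$,
$$\mathbf E_P\,\mathrm{Loss}_S=\sum_zf_z(S(z)),\qquad f_z(p)=a_{z0}\lambda(0,p)+a_{z1}\lambda(1,p),$$
where $z$ runs over the finitely many proper prefixes of sequences in the support of $P$. The terms can be minimized separately.

By (ii) and (iii), mixing the forecasts 0 and 1 with equal weights gives a forecast with both losses at most $b$. So the computable function $e^{-f_z}$ has a positive maximum. The maximum value of a computable function on $[0,1]$ can be computed from a program for the function [13, Chapter 6]. Thus $\min f_z$ is finite and computable. By continuity, a search finds a rational $S(z)$ at which $f_z$ is as close to its minimum as we wish. Make the errors add up to at most $1/4$, and put $S=0$ elsewhere.

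## References

[1] Andreev, M. (2017) Busy beavers and Kolmogorov complexity. arXiv:1703.05170.

[2] Bell, R.M. and Cover, T.M. (1980) Competitive optimality of logarithmic investment. *Math. Oper. Res.*, **5**, 161–166.

[3] van Erven, T., Grünwald, P.D., Reid, M.D. and Williamson, R.C. (2012) Mixability in statistical learning. *Advances in Neural Information Processing Systems*, **25**, 1691–1699.

[4] Gács, P. (1983) On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, **22**, 71–93.

[5] Li, M. and Vitányi, P. (1997) *An Introduction to Kolmogorov Complexity and Its Applications*, 2nd edition. Springer, New York.

[6] Vereshchagin, N. and Shen, A. (2016) Algorithmic statistics: forty years later. arXiv:1607.08077.

[7] Vovk, V. (1990) Aggregating strategies. *Proceedings of the 3rd Annual Workshop on Computational Learning Theory*, 371–383.

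[8] Vovk, V. (1998) A game of prediction with expert advice. *J. Comput. Syst. Sci.*, **56**, 153–173.

[9] Vovk, V. (2026) The universal measure of nonstochastic objects. arXiv:2608.27098.

[10] Vovk, V. and Watkins, C.J.H.C. (1998) Universal portfolio selection. *Proceedings of the 11th Annual Conference on Computational Learning Theory*, 12–23.

[11] V'yugin, V.V. (1985) Nonstochastic objects. *Problems Inform. Transmission*, **21**, no. 2.

[12] V'yugin, V.V. (1999) Most sequences are predictable. Technical Report CLRC-TR-99-01, Royal Holloway, University of London. A journal version appeared as: Most sequences are stochastic, *Inform. Comput.*, **169** (2001), 252–263. All numbering and comments above refer to the report only.

[13] Weihrauch, K. (2000) *Computable Analysis: An Introduction*. Springer, Berlin.

[14] Zvonkin, A.K. and Levin, L.A. (1970) The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russ. Math. Surv.*, **25**, 83–124.
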